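\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\PT}{\widetilde{\mathcal{P}}}
\newcommand{\dg}{^{\dagger}}
\newcommand{\Dc}[2]{D_c(#1\|#2)}
\newcommand{\Cup}{\overline{C}}
\newcommand{\Clo}{\underline{C}}
\newcommand{\nt}[1]{\mathsf{#1}}
\DeclareMathOperator{\sym}{sym}

\begin{document}

\title{The Reverse-Complement Penalty in Binning:\\
Clustering Markov Sequences from Canonical $k$-mers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strand of a metagenomic contig is unknown, so binning tools merge the count of every $k$-mer with that of its reverse complement.
We ask what this step costs in the Markov model of Greenberg and Shomorony, where the contig length $L$ needed for perfect binning is set by a Chernoff Information.
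With unknown strands, the best error exponent is a min-max of two Chernoff curves, and unmerged tetranucleotide counts attain it.
We prove that merged counts attain exactly the corresponding max-min whenever $k\to\infty$ and $k=o(L)$.
For $k\approx\theta L$, the worst-case increase in the required contig length is exactly a factor $\max\{1,2/(1+2\theta)\}$.
Hence the penalty disappears for all species only when the $k$-mers are half as long as the contigs.
For fixed $k$, we show that merging is free if and only if the two species have the same strand skew up to sign, that its cost is otherwise unbounded, and that $k=8$ is the smallest length that separates every pair of species.
\end{abstract}

\section{Introduction}

Metagenomic binning sorts the contigs assembled from a microbial sample by species.
Its main signal is sequence composition, usually summarized by the tetranucleotide frequency (TNF) vector.
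Greenberg and Shomorony \cite{GS} modeled each species as a third-order Markov process and considered $N$ contigs of length $L=\bar L\log N$.
They found that the critical value of $\bar L$ for binning all contigs correctly is the inverse of the smallest Chernoff Information between two species.

A footnote in \cite{GS} sets aside one feature of practice.
A contig may come from either DNA strand, and tools such as \cite{MetaBAT,VAMB} deal with this by counting a word and its reverse complement as one \emph{canonical} word.
This would be harmless if the two strands had the same statistics.
In bacteria, however, the leading and lagging strands differ in composition \cite{Lobry}, by enough to detect inverted segments in assemblies \cite{GSorient}.

This leads to our question: how much longer must contigs be if reverse complements are merged, and can longer words make up the difference?
One might expect that they can.
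Once $k\gg\log L$, a typical contig has no repeated $(k-1)$-mer on either strand, and it can be reassembled as a circular word from its canonical $k$-mers.

Perfect binning is decided by atypical contigs, and this expectation turns out to be wrong.
Write $\dagger$ for reverse complementation and $C_\lambda(p,q)$ for the Chernoff curve of two species.
The error exponent available from whole contigs is
\[
\min_{q'\in\{q,q\dg\}}\ \max_{\lambda}\ C_\lambda(p,q').
\]
We show that the exponent available from canonical $k$-mers with $1\ll k\ll L$ is
\[
\max_{\lambda}\ \min_{q'\in\{q,q\dg\}}\ C_\lambda(p,q').
\]
The reason is that merged counts also hide an inversion of \emph{part} of a contig, so the two orientations can be time-shared.
The gap can approach a factor of two, and we determine exactly how the worst case shrinks as $k/L$ grows.

Later work on clustering gives Chernoff-type rates for general mixtures \cite{Dreveton} and near-optimal algorithms for Markov trajectories \cite{Lee}, without any strand ambiguity.
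The recovery of reads from $k$-mer profiles is studied in connection with binning in \cite{Celikkanat}.
Canonical $k$-mers are known to damage sketching schemes \cite{Marcais}, and they have been compared empirically with ordinary $k$-mers for classification \cite{Civale}.
We know of no earlier analysis of their error exponent.
Two of our ingredients are classical.
The rearrangements that preserve word counts go back to Kotzig, Ukkonen and Pevzner \cite{Kotzig,Ukkonen,Pevzner}.
The effect of adding Chernoff curves with different maximizers appears in the work of Shannon, Gallager and Berlekamp \cite{SGB}.

Section~\ref{sec:problem} gives the model and the results.
Sections~\ref{sec:ach} and~\ref{sec:conv} prove achievability and the converse, and Section~\ref{sec:short} treats fixed $k$.
Section~\ref{sec:disc} discusses what remains open.
The lemmas are proved in the Appendix.

\section{Problem Statement}\label{sec:problem}

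Let $\XC=\{\nt A,\nt C,\nt G,\nt T\}$.
The reverse complement $w\dg$ of a word $w$ is obtained by reversing it and exchanging $\nt A\leftrightarrow\nt T$ and $\nt C\leftrightarrow\nt G$.
For a function $f$ on words, put $f\dg(w)=f(w\dg)$.
Logarithms are natural.

Let $\SC_j$ be the set of distributions on $\XC^j$ whose first $j-1$ letters and last $j-1$ letters have the same law.
As in \cite{GS}, a species is an element $p$ of $\PT$, the set of strictly positive members of $\SC_4$.
It defines a stationary third-order Markov process, and $p(w)$ denotes the probability of a word $w$ of any length.
The process $p\dg$ is again of this form.
We call $p$ and $q$ \emph{distinct} if $q\notin\{p,p\dg\}$.

For $j\ge4$ and $\mu\in\SC_j$, the conditional relative entropy is
\[
\Dc\mu p=\sum_{\mathbf a\in\XC^{j-1},\,b\in\XC}\mu(\mathbf ab)\log\frac{\mu(b|\mathbf a)}{p(b|\mathbf a)} .
\]
It is continuous in $\mu$ and vanishes only at the $j$-mer distribution of $p$.
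It equals the divergence on $j$-mers minus the divergence on $(j-1)$-mers, so $\Dc{\mu\dg}{p\dg}=\Dc\mu p$.

\subsection{Binning from Canonical $k$-mers}

Fix $M\ge2$ pairwise distinct species $p_1,\dots,p_M$.
There are $N$ independent contigs of length $L=\lceil\bar L\log N\rceil$.
Each is generated by a uniformly chosen species and is then reverse complemented with probability $1/2$.

Following \cite{GS}, we count words cyclically.
Let $n_x^k(w)$ be the number of occurrences of $w\in\XC^k$ among the $L$ cyclic windows of $x$, and call $\mu_x^k=n_x^k/L\in\SC_k$ the $k$-type of $x$.
The \emph{canonical $k$-mer counts} of $x$ are
\[
F_k(x)=n_x^k+(n_x^k)\dg .
\]
Here $4\le k\le L$, and $k$ may depend on $L$.
Note that $F_k(x\dg)=F_k(x)$, and that $F_k(x)$ determines $F_j(x)$ for $j\le k$.

\subsection{Perfect Binning}

The species are \emph{resolvable from $F_k$} if some rule, given the $N$ vectors $F_k(x)$, outputs the partition of the contigs by species with probability tending to one.

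\begin{definition}
Let $P$ and $Q$ be the laws of $F_k(x)$ under $p$ and $q$.
Their \textbf{overlap} is $\Omega_L=\sum_t\min\{P(t),Q(t)\}$, and the \textbf{canonical exponent} is
\[
E_k(p,q)=\liminf_{L\to\infty}-\frac1L\log\Omega_L .
\]
\end{definition}

The next statement reduces binning to this exponent, along the lines of \cite{GS}.

\begin{proposition}\label{prop:op}
Let $E_{\min}=\min_{i\ne i'}E_k(p_i,p_{i'})$.
If $\bar LE_{\min}<1$, the species are not resolvable from $F_k$, even when they are known.
If $\bar LE_{\min}>1$, they are resolvable, and for $k\ge8$ the rule needs to know only $M$.
\end{proposition}

\subsection{Main Results}

For $\lambda\in[0,1]$, the Chernoff curve is
\[
C_\lambda(p,q)=-\lim_{n\to\infty}\frac1n\log\sum_{w\in\XC^n}p(w)^\lambda q(w)^{1-\lambda}.
\]
Its maximum $C(p,q)$ is the Chernoff Information, which is the exponent of $\sum_w\min\{p(w),q(w)\}$ \cite[Theorem~2]{GS}.

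\begin{definition}
With $C^+_\lambda=C_\lambda(p,q)$ and $C^-_\lambda=C_\lambda(p,q\dg)$, let
\[
\Cup=\min_{\pm}\max_\lambda C_\lambda^\pm,\qquad
\Clo=\max_\lambda\min_\pm C_\lambda^\pm .
\]
\end{definition}

The quantity $\Cup$ is our benchmark.
Whole contigs have laws $(p+p\dg)/2$ and $(q+q\dg)/2$.
Their overlap is within a constant factor of $\sum\min\{p,q\}+\sum\min\{p,q\dg\}$, so its exponent is $\Cup$.
The unmerged TNF has the same exponent, because $p(x)$ is within a constant factor of a function of $n_x^4$.
By data processing, $E_k\le\Cup$.
For two species, $\Cup/E_k$ is therefore the factor by which merging increases the required contig length.

\begin{theorem}\label{thm:long}
Suppose that $k\to\infty$ and $k/L\to\theta\in[0,1]$.
\begin{enumerate}
\item[(a)] If $\theta=0$, then $E_k=\Clo$ for all distinct $p,q$.
\item[(b)] For every $\theta$,
\[
\sup_{p,q\ \mathrm{distinct}}\ \frac{\Cup}{E_k}=\max\Big\{1,\frac2{1+2\theta}\Big\}.
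\]
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:op}, the factor in (b) also bounds the penalty for any number of species.
To describe fixed $k$, define the \emph{skew} of $p$ as the linear functional
\[
\sigma_p(\mu)=\Dc\mu{p\dg}-\Dc\mu p,\qquad \mu\in\SC_4 .
\]
It vanishes identically if and only if $p=p\dg$.

\begin{theorem}\label{thm:short}
Let $k\ge4$ be fixed and let $p,q$ be distinct.
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{eq:fixed}
E_k=\min_{\substack{\mu,\nu\in\SC_k\\ \mu+\mu\dg=\nu+\nu\dg}}\max\{\Dc\mu p,\Dc\nu q\},
\end{equation}
and $\Clo-c/k\le E_k\le\Clo$, where $c$ depends only on $p,q$.
\item[(b)] $E_k=\Cup$ if and only if $\sigma_p=\sigma_q$ or $\sigma_p=-\sigma_q$.
\item[(c)] $E_k>0$ holds for every distinct pair if and only if $k\ge8$.
\item[(d)] There are distinct pairs with arbitrarily small $\Cup$ such that $E_k\le 2^{22}k\,\Cup^{\,2}$ for every fixed $k$.
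\end{enumerate}
\end{theorem}

In particular, canonical tetranucleotides can fail for every $\bar L$.
For any fixed $k$, merging can square the critical $\bar L$, up to a factor of order $k$.

\section{Achievability}\label{sec:ach}

\subsection{Standard Facts}

Let $\eta$ be the smallest transition probability of $p,q,p\dg,q\dg$, and let $K=\eta^{-3}$.
For each $r$ among these processes and all words $u,v$,
\begin{equation}\label{eq:dec}
K^{-1}\le\frac{r(uv)}{r(u)r(v)}\le K,\qquad r(u)\ge\eta^{|u|},
\end{equation}
since the ratio involves only the first three letters of $v$.
Hence $K^{-1}\sum_{|w|=n}p(w)^\lambda q(w)^{1-\lambda}$ is supermultiplicative in $n$, which gives
\begin{equation}\label{eq:fekete}
\sum_{|w|=n}p(w)^\lambda q(w)^{1-\lambda}\le Ke^{-nC_\lambda(p,q)} .
\end{equation}

The number $e^{-C_\lambda(p,q)}$ is the Perron root of the matrix on $\XC^3$ with entries $p(b|\mathbf a)^\lambda q(b|\mathbf a)^{1-\lambda}$, so it is analytic in $\lambda$.
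Normalizing this matrix by its Perron vector gives a species $u_\lambda$ such that, for all $j\ge4$ and $\mu\in\SC_j$,
\begin{multline}\label{eq:tilt}
\lambda\Dc\mu p+(1-\lambda)\Dc\mu q\\=C_\lambda(p,q)+\Dc\mu{u_\lambda}.
\end{multline}
Thus $C_\lambda(p,q)$ is concave with derivative $\Dc{u_\lambda}p-\Dc{u_\lambda}q$.
It vanishes at $0$ and $1$, and is positive in between when $p\ne q$.
Also,
\begin{equation}\label{eq:same}
\max\{\Dc\mu p,\Dc\mu q\}\ge C(p,q).
\end{equation}
We let $\lambda_+,\lambda_-,\lambda_*\in(0,1)$ be maximizers of $C^+_\lambda$, $C^-_\lambda$ and $\min_\pm C^\pm_\lambda$, and we put $\Delta=|\lambda_+-\lambda_-|$.

Finally, we use the method of types for Markov chains \cite{DLS,Natarajan}.
For fixed $j\ge4$, words of length $L$ have polynomially many $j$-types, and uniformly over these types $\mu$,
\begin{equation}\label{eq:types}
p\{x:\mu_x^j=\mu\}=e^{-L\Dc\mu p+O(\log L)} .
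\end{equation}

\subsection{Confusable Contigs}

Fix $j$ with $4\le j\le k$.
Call $(\mu,\nu)$ \emph{confusable} if $\mu=\mu^j_x$ and $\nu=\mu^j_y$ for some $x,y\in\XC^L$ with $F_k(x)=F_k(y)$.
Every confusable pair satisfies $\mu+\mu\dg=\nu+\nu\dg$.
Splitting $P(t)$ and $Q(t)$ according to the $j$-type gives
\[
\Omega_L\le\sum_{(\mu,\nu)\text{ confusable}}\min\big\{p\{\mu^j_x=\mu\},\,q\{\mu^j_y=\nu\}\big\}.
\]
By (\ref{eq:types}),
\begin{equation}\label{eq:conf}
E_k\ge\liminf_{L\to\infty}\ \min_{\text{confusable}}\max\{\Dc\mu p,\Dc\nu q\}.
\end{equation}

We bound the right side through the size of the strand-symmetric part of a type,
\[
\sym(\mu)=\sum_w\min\{\mu(w),\mu(w\dg)\}.
\]
The first lemma shows that a nontrivial confusion forces this part to be large, because it requires a long inverted repeat.

\begin{lemma}\label{lem:comb}
Suppose that $F_k(x)=F_k(y)$ and $n^k_y\notin\{n^k_x,(n^k_x)\dg\}$.
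Then $L\ge2k$, and for $j\le k$ both $\sym(\mu_x^j)$ and $\sym(\mu_y^j)$ are at least $2(k-j)/L$.
\end{lemma}

The second lemma shows that symmetric parts are expensive.
They contain both orientations, so they are constrained by both Chernoff curves at once.

\begin{lemma}\label{lem:ineq}
Let $j\ge4$ and $c=\log(20K^2)$.
Let $\mu,\nu\in\SC_j$ satisfy $\mu+\mu\dg=\nu+\nu\dg$, and put $s=\min\{\sym(\mu),\sym(\nu)\}$.
Then
\[
\max\{\Dc\mu p,\Dc\nu q\}\ge\max\Big\{\Clo,\ \frac{1+s\Delta}{1+\Delta}\Cup\Big\}-\frac cj .
\]
\end{lemma}

Now let $k\to\infty$ and $k/L\to\theta$.
By (\ref{eq:conf}) and Lemma~\ref{lem:ineq}, $E_k\ge\Clo-c/j$ for every $j$, so $E_k\ge\Clo$.

For part (b), take a confusable pair.
If $\nu\in\{\mu,\mu\dg\}$, then (\ref{eq:same}), applied to $q$ or to $q\dg$, shows that the maximum in (\ref{eq:conf}) is at least $\Cup$.
By Lemma~\ref{lem:comb}, there is no other case when $\theta>1/2$ and $L$ is large.
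When $\theta\le1/2$, every other pair has $s\ge2\theta-o(1)$.
Applying Lemma~\ref{lem:ineq} and letting $j\to\infty$, we obtain
\begin{equation}\label{eq:lower}
E_k\ge\frac{1+2\theta\Delta}{1+\Delta}\,\Cup\ge\frac{1+2\theta}2\,\Cup,
\end{equation}
where the last step uses $\Delta\le1$.
This proves the lower bounds on $E_k$ in Theorem~\ref{thm:long}.
In particular, $E_k=\Cup$ for $\theta\ge1/2$.

\subsection{Estimating the Species and Binning}

It remains to turn the exponent into a rule that does not know the species.
Any $r\in\SC_4$ defines a stationary Markov process, with arbitrary transitions out of null states.
Let $m(r)$ be the distribution $(r+r\dg)/2$ on $\XC^8$.
The map $m$ is continuous on all of $\SC_4$, since a word is never more likely than any of its $4$-mers.

\begin{lemma}\label{lem:eight}
If $p\in\PT$, $q\in\SC_4$ and $m(p)=m(q)$, then $q\in\{p,p\dg\}$.
\end{lemma}

For $k\ge8$ we use the following rule.
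\begin{enumerate}
\item Choose $z_1,\dots,z_M$ minimizing the average, over the contigs $x$, of $\min_i\|F_8(x)/(2L)-z_i\|^2$.
\item Choose $\tilde p_i\in\SC_4$ minimizing $\|m(\tilde p_i)-z_i\|$.
\item Put $x$ in a bin $i$ for which the value $F_k(x)$ is most likely under $\tilde p_i$.
\end{enumerate}

For species $i$, the ergodic theorem gives $F_8(x)/(2L)\to m(p_i)$ in mean square.
Hence the minimum in step 1 tends to zero in probability.
Moreover, with high probability any fixed neighborhood of $m(p_i)$ holds at least a fraction $1/(2M)$ of the points.
The $m(p_i)$ are different by Lemma~\ref{lem:eight}, so after relabeling $z_i\to m(p_i)$ in probability.
By compactness and Lemma~\ref{lem:eight}, $\tilde p_i$ approaches $\{p_i,p_i\dg\}$.
Replacing $\tilde p_i$ by $\tilde p_i\dg$ does not affect step 3, so we may assume that $\tilde p_i\to p_i$.

Fix $\delta>0$, and let $P_i$ be the law of $F_k$ under $p_i$.
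With high probability, $|\log(\tilde p_i(x)/p_i(x))|\le\delta L$ for all $i$ and all $x\in\XC^L$.
On this event, a contig of species $i$ can be put in bin $i'$ only if $F_k(x)$ lies in the deterministic set
$\{t:P_{i'}(t)\ge e^{-2\delta L}P_i(t)\}$.
The $P_i$-probability of this set is at most $e^{2\delta L}\Omega_L(p_i,p_{i'})$.
Since $N\le e^{L/\bar L}$, the probability of any error is at most
\[
o(1)+Me^{L(1/\bar L+2\delta-E_{\min}+o(1))}.
\]
This vanishes for small $\delta$ when $\bar LE_{\min}>1$.
For $k<8$, the same bound applies to step 3 with the true species.
This proves the positive half of Proposition~\ref{prop:op}.

\section{Converse}\label{sec:conv}

\subsection{From Overlap to Binning Errors}

Suppose that $\bar LE_k(p_1,p_2)<1$.
Since $L$ takes every large integer value, $N\Omega_L\to\infty$ along a subsequence.
Split each of $P_1,P_2$ into the common part $\min\{P_1,P_2\}$ and a remainder.
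Each contig comes from one of the two common parts with probability $2\Omega_L/M$, so the number $J$ of such contigs tends to infinity in probability along the subsequence.
Given which contigs these are, and given all feature vectors, their labels are independent and uniform on $\{1,2\}$.
Any partition agrees with at most two of these $2^J$ labelings.
Hence the probability of success tends to zero along the subsequence, and Proposition~\ref{prop:op} is proved.
This argument applies to any feature, including the whole contig.

\subsection{Hidden Inversions}

For any words $u,v$ and any $(k-1)$-mer $s$,
\begin{equation}\label{eq:inv}
F_k(u\,s\,v\,s\dg)=F_k(u\,s\,v\dg s\dg).
\end{equation}
Indeed, the cyclic $k$-windows of the first word are the windows of $svs\dg$ together with those of $s\dg us$, and $(svs\dg)\dg=sv\dg s\dg$.

Suppose that $k=o(L)$, which includes fixed $k$.
There is a $\tau\in[0,1]$ such that $G(\lambda)=\tau C^+_\lambda+(1-\tau)C^-_\lambda$ satisfies
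\[
G(\lambda_*)=\Clo,\qquad G'(\lambda_*)=0 .
\]
If one curve is strictly lower at $\lambda_*$, give it all the weight.
Otherwise the curves meet at $\lambda_*$, and their derivatives there cannot have the same strict sign.

Let $\ell=L-2(k-1)$, fix $s$, and let $u,v$ range over the words of lengths $\lfloor\tau\ell\rfloor$ and $\ell-\lfloor\tau\ell\rfloor$.
Put $R(u,v)=p(u)p(v)$ and $R'(u,v)=q(u)q\dg(v)$.
Each of the two words in (\ref{eq:inv}) determines $(u,v)$, so (\ref{eq:dec}) gives
\begin{align*}
\Omega_L&\ge\sum_{u,v}\min\{p(usvs\dg),\,q(usv\dg s\dg)\}\\
&\ge K^{-3}\eta^{2k}\sum_{u,v}\min\{R,R'\}.
\end{align*}
Let $Z=\log(R/R')$, and consider the law proportional to $R^{\lambda_*}R'^{\,1-\lambda_*}$, whose normalizing sum is $e^{-\ell\Clo+o(\ell)}$.
Under this law, for small $t$ of either sign,
\[
\ell^{-1}\log\mathbb E\,e^{tZ}\to G(\lambda_*)-G(\lambda_*+t)=O(t^2).
\]
Markov's inequality then shows that $Z/\ell\to0$ in probability.
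Since $\min\{R,R'\}\ge R^{\lambda_*}R'^{\,1-\lambda_*}e^{-|Z|}$, we get $\Omega_L\ge e^{-L\Clo-o(L)}$.
Thus
\begin{equation}\label{eq:upper}
E_k\le\Clo\quad\text{whenever }k=o(L),
\end{equation}
which completes Theorem~\ref{thm:long}(a).

\subsection{Species that Approach the Worst Case}

Let $\theta<1/2$ and $B>1$.
Define two costs on dinucleotides:
\[
\begin{array}{c|cccccc}
 &\nt{AA}&\nt{TT}&\nt{CC}&\nt{AT}&\nt{TA}&\text{others}\\\hline
f&0&B&1&1&1&B\\
g&B&1&0&1&1&B
\end{array}
\]
Extend them to words by summing over adjacent pairs.
For $t>0$, the $4\times4$ matrix $(e^{-tf(ab)})$ has Perron root in $[1,4]$.
Normalizing it gives a positive first-order chain $p\in\PT$ with
\[
\gamma\,4^{-|x|}e^{-tf(x)}\le p(x)\le\gamma^{-1}e^{-tf(x)},
\]
where $\gamma>0$ does not depend on $x$.
Define $q$ from $g$ in the same way.

We have $f\ge1$ except at $\nt{AA}$, where $g=B$.
We also have $g\dg\ge1$ except at $\nt{GG}$, where $f=B$.
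Hence both
\[
(1-\tfrac1B)f+\tfrac1Bg\qquad\text{and}\qquad\tfrac1Bf+(1-\tfrac1B)g\dg
\]
are at least $1-1/B$ on every dinucleotide.
Evaluating $C^+_\lambda$ at $1-1/B$ and $C^-_\lambda$ at $1/B$ gives
\[
\Cup\ge t(1-1/B)-\log4 .
\]
In particular, the species are distinct for large $t$.

In (\ref{eq:inv}), let $s$ be a prefix of $\nt{ATAT}\cdots$, let $u$ be a run of $\nt C$, and let $v$ be a run of $\nt A$.
Give both runs length $(1/2-\theta)L+o(L)$.
Then $f(usvs\dg)$ and $g(usv\dg s\dg)$ both equal $(1/2+\theta)L+o(L)$.
This single pair of words shows that
\[
E_k\le t(1/2+\theta)+\log4 .
\]
Letting $t\to\infty$ and then $B\to\infty$ gives $\sup\Cup/E_k\ge2/(1+2\theta)$.
Together with (\ref{eq:lower}), this completes Theorem~\ref{thm:long}(b).

\section{Short $k$-mers}\label{sec:short}

We now prove the four parts of Theorem~\ref{thm:short}.

\subsection{The Exponent}

The lower bound in (\ref{eq:fixed}) is (\ref{eq:conf}) with $j=k$.
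For the upper bound, take a feasible pair $(\mu,\nu)$.
Mixing both with the uniform distribution preserves feasibility, so by continuity we may assume that they are positive.

View $k$-mers as the edges of the de Bruijn graph on $(k-1)$-mers.
The real circulations on this graph have a basis of integer vectors.
So there are integer circulations $n=L\mu+O(1)$ and $z=L(\nu-\mu)/2+O(1)$.
Adjust $n$ on the loop $\nt A^k$ so that its total is $L$, and put $n'=n+z-z\dg$.
Since $(\nu-\mu)\dg=-(\nu-\mu)$, we have $n'=L\nu+O(1)$.
Also $n'+(n')\dg=n+n\dg$.
For large $L$ both circulations are positive, so by Euler's theorem they are the cyclic counts of words of length $L$.
All words with either of these counts have the same $F_k$, and (\ref{eq:types}) gives the upper bound in (\ref{eq:fixed}).
The remaining claims in (a) are Lemma~\ref{lem:ineq} and (\ref{eq:upper}).

\subsection{When Merging Is Free}

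The function $\Lambda(\mu)=\Dc\mu p-\Dc\mu q$ on $\SC_k$ is linear and depends only on the $4$-mer marginal of $\mu$.
Evaluating skews on that marginal, we have $\Lambda(\mu\dg)-\Lambda(\mu)=\sigma_p(\mu)-\sigma_q(\mu)$.

Suppose that $\sigma_p=\sigma_q$.
Then $\Lambda(\mu)=\Lambda(\nu)$ for every feasible pair in (\ref{eq:fixed}).
If this value is nonnegative, (\ref{eq:same}) gives $\Dc\mu p\ge C(p,q)$.
Otherwise it gives $\Dc\nu q\ge C(p,q)$.
Hence $E_k=\Cup$.
Replacing $q$ by $q\dg$ preserves $E_k$ and $\Cup$ and negates $\sigma_q$, which covers the case $\sigma_p=-\sigma_q$.

Conversely, suppose that $\sigma_p\ne\pm\sigma_q$, and orient $q$ so that $C(p,q)=\Cup$.
There is a $\rho\in\SC_k$ such that $d=\rho-\rho\dg$ has $\Lambda(d)>0$.
Let $u$ be the $k$-mer distribution of $u_{\lambda_+}$, so that $\Lambda(u)=0$.
By (\ref{eq:tilt}),
\begin{align*}
\Dc{u-\delta d}p&=\Cup-(1-\lambda_+)\delta\Lambda(d)+O(\delta^2),\\
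\Dc{u+\delta d}q&=\Cup-\lambda_+\delta\Lambda(d)+O(\delta^2).
\end{align*}
The pair $(u-\delta d,u+\delta d)$ is feasible for small $\delta>0$.
Hence $E_k<\Cup$, which proves (b).

\subsection{A Skew that Short Words Cannot See}

By (\ref{eq:fixed}), $E_k=0$ if and only if $p+p\dg=q+q\dg$ on $k$-mers.
Lemma~\ref{lem:eight} rules this out for $k\ge8$.
One example gives the rest of (c) and also (d).

Let $\phi(\nt A)=1$, $\phi(\nt C)=-1$, $\chi(\nt{AG})=1$ and $\chi(\nt{CT})=-1$, with all other values zero.
Put
\[
\xi(w_1w_2w_3w_4)=\phi(w_1)\,\chi(w_2w_3)\,\phi(w_4\dg).
\]
Then $\xi\dg=-\xi$, and $\xi$ sums to zero over its first letter and over its last letter.
For $0<\epsilon\le1/2$, let $p=(1+\epsilon\xi)/256\in\PT$, and let $q$ be uniform.
The $3$-mers of $p$ are uniform, so
\[
p(x)=4^{-|x|}\prod_i\big(1+\epsilon\,\xi(x_ix_{i+1}x_{i+2}x_{i+3})\big),
\]
and $p\dg$ is obtained by negating $\epsilon$.

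Call a window \emph{active} if $\xi\ne0$ on it.
An active window lies in $\{\nt A,\nt C\}^2\times\{\nt G,\nt T\}^2$, and two windows of this form cannot overlap.
A word of length at most $7$ thus has at most one active window, so $p+p\dg=2q$ on such words.
This proves (c).

For (d), let $x$ be uniform.
Exchanging $\nt A\leftrightarrow\nt C$ in the first letter of an active window negates its value of $\xi$ and changes no other value.
So, given the active positions, the signs are independent and fair.
Therefore $\sum_x\sqrt{p(x)q(x)}=\mathbb E(1-\kappa)^{\#\text{active}}$, where
\[
\kappa=1-\tfrac12\big(\sqrt{1+\epsilon}+\sqrt{1-\epsilon}\big)\ge\epsilon^2/8 .
\]
Each of $\lfloor L/4\rfloor$ disjoint windows is active independently with probability $1/32$.
Since $q=q\dg$, it follows that $\Cup\ge\kappa/128\ge2^{-10}\epsilon^2$.

In (\ref{eq:fixed}), take $\mu=p$ and $\nu=(p+p\dg)/2$ on $k$-mers.
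Put $\omega=(p-p\dg)/(p+p\dg)$ on $(k-1)$-mers.
Then $\nu(b|\mathbf a)=(1+\epsilon\,\omega(\mathbf a)\xi)/4$, with $\xi$ evaluated on the last four letters of $\mathbf ab$.
Bounding the divergence by the chi-square divergence,
\begin{align*}
E_k\le\Dc\nu q&\le\epsilon^2\sum_{\mathbf a}\nu(\mathbf a)\omega(\mathbf a)^2\\
&\le\epsilon^2\sum_{\mathbf a}\Big(\sqrt{p(\mathbf a)}-\sqrt{p\dg(\mathbf a)}\Big)^2 .
\end{align*}
The last sum is at most the divergence between $p$ and $p\dg$ on $(k-1)$-mers.
Each transition adds at most $\sum_b\epsilon^2\xi^2/(1-\epsilon\xi)\le4\epsilon^2$ to that divergence.
Hence $E_k\le4k\epsilon^4\le2^{22}k\,\Cup^{\,2}$.
Since $\Cup\to0$ as $\epsilon\to0$, (d) follows.

\section{Discussion}\label{sec:disc}

The strand of a contig is a single unknown bit, but canonical counting discards an orientation in every window.
The loss is avoided by keeping the $256$ unmerged counts and symmetrizing the decision instead, through the score $\min\{\Dc{\mu^4_x}p,\Dc{\mu^4_x}{p\dg}\}$.
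By (\ref{eq:same}) and (\ref{eq:types}), this score attains $\Cup$.
In the worst case, no function of the canonical $k$-mer counts does so until $k$ reaches half the contig length.

The two penalties arise for different species.
The factor of two is approached by strongly biased species, and by (\ref{eq:lower}) the penalty for long $k$-mers is at most $1+\Delta$.
The unbounded penalty for fixed $k$ already occurs for species close to uniform.
We have not measured either effect on real genomes.

Several questions remain.
For $0<\theta<1/2$ we found the worst-case factor, but not the exponent of each pair.
Our achievability proof in that range uses cyclic counts, and end effects would have to be analyzed separately for linear counts.
We also did not treat the boundary case $\bar LE_{\min}=1$.
Finally, $k$-mer counts forget the reading frame of a coding sequence much as canonical counts forget the strand, and one may ask whether a similar max-min law holds there.

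\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:comb}}

A cyclic word of length $L$ is a closed walk with $L$ edges in the de Bruijn graph whose edges are the $k$-mers.
If a walk $U$ runs from $s$ to $t$, then $U\dg$ runs from $t\dg$ to $s\dg$.
Consider the following moves on closed walks, all of which preserve $F_k$:
\begin{itemize}
\item pass to any closed walk with the same edge counts;
\item reverse complement the whole walk;
\item \emph{invert} a subwalk $U$ that runs from some $s$ to $s\dg$, that is, replace it by $U\dg$.
\end{itemize}

We first show that these moves lead from $x$ to $y$.
This is a version of the connectivity results in \cite{Kotzig,Pevzner}, and we include a proof to cover self-complementary edges and vertices.

Among the walks reachable from $x$, choose one that shares the longest initial segment $W$ with $y$.
The first edge of $y$ or its reverse complement occurs in $x$, so $W$ is nonempty.
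Write the chosen walk as $WZ$, and write $y=WY$.
Suppose that $Y$ is nonempty, with first edge $e$ leaving the vertex $v$.
The walks $Y$ and $Z$ have the same merged edge counts, so $Z$ contains $e$ or $e\dg$.

If $Z=Z_1e\dg Z_2$, then $Z_1e\dg$ runs from $v$ to $v\dg$.
Inverting it gives a walk that begins with $We$, contradicting maximality.
So $Z=Z_1eZ_2$, where $Z_1$ is a nonempty closed walk at $v$.
There are three cases, in which the endpoints of a walk count among its vertices.
\begin{enumerate}
\item Some vertex lies on both $Z_1$ and $Z_2$.
Remove $Z_1$ and splice it into $Z_2$ at that vertex.
The result begins with $We$, a contradiction.
\item Some vertex $u$ lies on $Z_1$ while $u\dg$ lies on $Z_2$.
Invert the subwalk between them.
The result begins with $W$ and has $e\dg$ in its remainder, which we have already excluded.
\item The pairs $\{u,u\dg\}$ visited by $Z_1$ are disjoint from those visited by $Z_2$.
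After $e$, the walk $Y$ starts on $Z_2$ and uses exactly the edges of $Z_1$ and $Z_2$, up to $\dagger$.
No such edge joins the two sets of pairs.
So $Y$ never reaches an edge of $Z_1$, a contradiction.
\end{enumerate}
Hence $y$ is reachable from $x$.

Along a sequence of moves from $x$ to $y$, take the first one that carries the edge counts outside $\{n_x^k,(n_x^k)\dg\}$.
It must be an inversion.
Up to rotation it has the form $UV\mapsto U\dg V$, with $U$ running from $s$ to $s\dg$ and $V$ from $s\dg$ to $s$.
A walk with a given number of edges, at most $k-1$, is determined by its endpoints.
So if $|U|\le k-1$, then $U\dg=U$ and the counts do not change.
If $|V|\le k-1$, then $V\dg=V$ and the counts are only reverse complemented.
Therefore $|U|,|V|\ge k$, and $L\ge2k$.

The $j$-letter prefixes of the first $k-j$ edges of $U$ are the $j$-mers of $s$.
Those of the first $k-j$ edges of $V$ are the $j$-mers of $s\dg$.
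Together they form a $\dagger$-invariant count vector of total $2(k-j)$, which is dominated by $n_x^j$ or by $(n_x^j)\dg$, and hence by both.
This gives the bound for $x$.
The hypothesis is symmetric in $x$ and $y$, so the bound holds for $y$ as well. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:ineq}}

Replacing $(q,\nu)$ by $(q\dg,\nu\dg)$ if necessary, assume that $\lambda_+\ge\lambda_-$.
Let $\pi=(\mu+\mu\dg)/2=(\nu+\nu\dg)/2$.
All sums below run over the support of $\pi$.

\emph{Step 1: pointwise costs.}
For a process $r$, put $\alpha_r=\log(\pi/r)$ on $j$-mers.
Define
\[
\zeta=\max\big\{jC_\lambda(r,r')-\lambda\alpha_r-(1-\lambda)\alpha_{r'}\big\},
\]
where the pointwise maximum is over $r\in\{p,p\dg\}$, $r'\in\{q,q\dg\}$ and $\lambda\in\{0,1,\lambda_+,\lambda_-,\lambda_*\}$.
Then $\zeta\dg=\zeta$.
By (\ref{eq:fekete}), the exponential of each of these $20$ terms has $\pi$-mean at most $K$.
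Jensen's inequality gives
\[
\textstyle\sum\mu\zeta=\sum\nu\zeta=\sum\pi\zeta\le\log(20K).
\]
Put $a=\alpha_p+\zeta$ and $b=\alpha_q+\zeta$.
The choices $\lambda=1$ and $\lambda=0$ show that $a,b\ge0$.
For each of the five values of $\lambda$, at every word,
\begin{equation}\label{eq:point}
\lambda a+(1-\lambda)b\ge jC^+_\lambda,\qquad
\lambda a\dg+(1-\lambda)b\ge jC^-_\lambda .
\end{equation}
The same holds after exchanging $(a,b)$ with $(a\dg,b\dg)$.

By stationarity, the conditional entropy of the last letter under $\mu$ is at most $H(\mu)/j$.
The first three letters of $w$ contribute at most $\log K$ to $-\log p(w)$.
Hence $j\Dc\mu p\ge D(\mu\|p)-\log K$, where $D$ is the divergence on $j$-mers.
Also $D(\mu\|p)=D(\mu\|\pi)+\sum\mu\alpha_p\ge\sum\mu\alpha_p$.
The same reasoning applies to $\nu$, so
\begin{equation}\label{eq:lin}
j\Dc\mu p\ge\sum\mu a-c,\qquad j\Dc\nu q\ge\sum\nu b-c .
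\end{equation}

\emph{Step 2: the bound $\Clo$.}
Let $a_0=\min\{a,a\dg\}$ and $b_0=\min\{b,b\dg\}$.
These are $\dagger$-invariant, so $\sum\mu a\ge\sum\pi a_0$ and $\sum\nu b\ge\sum\pi b_0$.
By (\ref{eq:point}), $\lambda_*a_0+(1-\lambda_*)b_0\ge j\Clo$.
Together with (\ref{eq:lin}), this gives the first bound.

\emph{Step 3: four inequalities.}
Put $h=j\Cup$, $A=\lambda_+$ and $B=1-\lambda_-$, so that $A+B=1+\Delta$.
From (\ref{eq:point}),
\begin{align}
Aa+(B-\Delta)b&\ge h,\label{eq:plus}\\
(A-\Delta)a\dg+Bb&\ge h.\label{eq:minus}
\end{align}
Their mirror images, with $(a,b)$ and $(a\dg,b\dg)$ exchanged, also hold.
Let $\bar a=(a+a\dg)/2$ and $\bar b=(b+b\dg)/2$.
We claim that
\begin{align*}
Aa_0+Bb_0&\ge h, & A\bar a+Bb_0&\ge(1+\tfrac\Delta2)h,\\
Aa_0+B\bar b&\ge(1+\tfrac\Delta2)h, & A\bar a+B\bar b&\ge(1+\Delta)h .
\end{align*}
We use $a,b\ge0$ and the following facts, valid for $X\in\{A,B\}$ because $X\le1$:
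\[
(1+\Delta)(X-\Delta)\le X,\qquad (X-\Delta)+(1+\Delta)X\le2X .
\]
The bound on $Aa_0+Bb_0$ follows from (\ref{eq:plus}), (\ref{eq:minus}) or a mirror image, according to where the two minima are attained.
For $A\bar a+Bb_0$, assume by symmetry that $b_0=b$, and add (\ref{eq:plus}) with weight $1/2$ to (\ref{eq:minus}) with weight $(1+\Delta)/2$.
For $Aa_0+B\bar b$, assume that $a_0=a$, and add (\ref{eq:plus}) with weight $(1+\Delta)/2$ to the mirror image of (\ref{eq:minus}) with weight $1/2$.
For $A\bar a+B\bar b$, average each inequality with its mirror image.
This gives $\lambda\bar a+(1-\lambda)\bar b\ge h$ at $\lambda=A$ and at $\lambda=A-\Delta$, and hence at the intermediate value $\lambda=A/(1+\Delta)$.

\emph{Step 4: averaging.}
Let $\psi=\min\{\mu,\mu\dg\}/\pi$ and $\psi'=\min\{\nu,\nu\dg\}/\pi$.
These take values in $[0,1]$ and have $\pi$-means at least $s$.
Splitting $\mu$ into $\min\{\mu,\mu\dg\}$ and a nonnegative remainder, and likewise $\nu$, gives
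\begin{align*}
\textstyle\sum\mu a&\ge\textstyle\sum\pi\,[\psi\bar a+(1-\psi)a_0],\\
\textstyle\sum\nu b&\ge\textstyle\sum\pi\,[\psi'\bar b+(1-\psi')b_0].
\end{align*}
At each word, combine the four inequalities of Step 3 with the weights $(1-\psi)(1-\psi')$, $\psi(1-\psi')$, $(1-\psi)\psi'$ and $\psi\psi'$.
Averaging over $\pi$ yields
\[
A\sum\mu a+B\sum\nu b\ge h\sum\pi\Big(1+\Delta\frac{\psi+\psi'}2\Big)\ge(1+s\Delta)h .
\]
Dividing by $A+B=1+\Delta$ and using (\ref{eq:lin}) gives the second bound. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:eight}}

Suppose that $q\ne p$.
Then there are $t\in\XC^3$ and $\varphi:\XC\to\mathbb R$ such that the functional $h(r)=\sum_x\varphi(x)r(xt)$ has $h(q)=0$ and $h(p)\ne0$.
Otherwise each vector $p(\cdot\,t)$ would be a multiple of $q(\cdot\,t)$.
The two processes would then have the same positive backward transition probabilities, and so they would coincide.

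By the Markov property, for every $r\in\SC_4$ and every word $w$,
\begin{equation}\label{eq:h}
\sum_x\varphi(x)\,r(xtw)=h(r)\,r(w|t).
\end{equation}
Consider the linear functional of the $8$-mer distribution given by
\[
H(r)=\sum_{x,y\in\XC}\varphi(x)\varphi(y)\,r(x\,t\,t\dg y\dg).
\]
Exchanging $x$ and $y$ shows that $H(r\dg)=H(r)$.
So $m(p)=m(q)$ implies $H(p)=H(q)$, and $H(q)=0$ by (\ref{eq:h}).
On the other hand, the two outer letters are independent given $tt\dg$, so
\[
H(p)=\frac{p(tt\dg)}{p(t)\,p(t\dg)}\,h(p)\,h(p\dg).
\]
Hence $h(p\dg)=0$.

Now apply (\ref{eq:h}) with $|w|=4$ to the identity $p+p\dg=q+q\dg$ on $8$-mers.
The terms for $p\dg$ and $q$ vanish, leaving
\[
h(p)\,p(w|t)=h(q\dg)\,q\dg(w|t)\qquad\text{for all }w\in\XC^4 .
\]
Summing over $w$ gives $h(q\dg)=h(p)\ne0$, so $p(w|t)=q\dg(w|t)$.
Write $w=\mathbf ab$ and divide by $p(\mathbf a|t)=q\dg(\mathbf a|t)>0$.
This gives $p(b|\mathbf a)=q\dg(b|\mathbf a)$ for all $\mathbf a$ and $b$, and thus $q\dg=p$. \hfill$\square$

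\end{document}
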